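# Two Moments Parallelize Optimally: Distributional Ambiguity and the Speed-up of Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Expected Improvement (OEI) replaces the Gaussian in multi-point Expected Improvement (QEI) by the most favorable distribution with the same mean and covariance. It was introduced as a tractable approximation. We prove that, in the worst case, it uses parallel evaluations far better than the criterion it approximates. With exact evaluations, for every kernel and every batch size $k\ge2$, OEI reaches accuracy $O(\varepsilon)$ on the unit ball of the kernel's Hilbert space within $O(\log(1/\varepsilon))$ times the number of rounds that the best deterministic algorithm needs for accuracy $\varepsilon$. If the Kolmogorov widths decay like $n^{-\alpha}$, its regret after $T\gtrsim\log\log k$ rounds is $O((kT)^{-\alpha})$. For Matérn kernels this is the minimax rate for $kT$ fully sequential evaluations. Under the same width assumption, the regret of exact QEI can be of order $(T^3\log k)^{-\alpha}$ or worse. Finally, the second moment is a threshold: if the relaxation is tightened by bounding a moment of any order $p>2$, it can need polynomially many rounds on problems that one batch solves.

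## 1. Introduction

Suppose that an expensive function $f:\mathcal X\to\mathbb R$ is to be minimized and that $k\ge 2$ experiments can run at once. The purpose of the extra equipment is to make $T$ rounds as useful as $kT$ sequential experiments. We study whether improvement-based rules for choosing batches deliver this linear speed-up.

Bayesian optimization models $f$ by a centered Gaussian process (GP). We assume that its kernel $\kappa$ is fixed, that $\kappa(x,x)\le1$, and that evaluations are exact. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with norm $\|\cdot\|$, and let $\phi(x)=\kappa(\cdot,x)$. After one evaluation at a fixed initial point, a batch of $k$ points is evaluated in each round $t=1,2,\dots$. Repeated points are allowed.

Let $P_t$ be the orthogonal projection onto the span of the features $\phi(x)$ of the points evaluated before round $t$. The posterior mean $\mu_t$ is the interpolant of the data in the range of $P_t$. The posterior covariance is $\langle\psi_t(x),\psi_t(x')\rangle$, where
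$$\psi_t(x)=(I-P_t)\phi(x),\qquad \sigma_t(x)=\|\psi_t(x)\|.$$
After $T$ rounds we report a minimizer $\hat x_T$ of $\mu_{T+1}$. Its *regret* is $r_T=f(\hat x_T)-\inf f$.

### 1.1 Expected improvement and its relaxation

Let $y_t$ be the lowest value seen before round $t$, and put $m_t(x)=y_t-\mu_t(x)$. For a finite list $S$ of points, consider
$$\mathbb E\max\Big(0,\ \max_{x\in S}\big[m_t(x)+\langle\psi_t(x),Z\rangle\big]\Big).\tag{1}$$
If $Z$ is standard Gaussian on the span of $\psi_t(S)$, this is QEI (Ginsbourger et al., 2010). Define $V_t(S)$ as the supremum of (1) over all finite-dimensional random vectors $Z$ with
$$\mathbb EZ=0,\qquad \mathbb E\langle Z,v\rangle^2\le\|v\|^2\quad\text{for all }v\in\mathcal H.\tag{2}$$
One may restrict $Z$ to the span of $\psi_t(S)$, so the supremum is attained by weak compactness.

Up to sign, $V_t$ is the OEI of Rontsis, Osborne and Goulart (2017), who compute it by semidefinite programming. They prescribe the covariance exactly. This gives the same value, because adding independent centered noise to $Z$ cannot decrease (1).

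We consider three ways of selecting a batch from a criterion:

- The *joint* rule maximizes it over all batches.
- The *exchange* rule accepts any batch that cannot be improved by replacing one point. It includes the joint rule.
- The *greedy* rule adds $k$ points one at a time, each maximizing the criterion given the earlier ones.

We assume that the required optimizers exist, as they do for a continuous kernel on a compact set.

### 1.2 Related work

Rontsis et al. (2017) observed experimentally that OEI explores more than QEI and benefits from large batches. They regarded its inexactness as the price of tractability, and pointed to smaller ambiguity sets as a way to reduce it. To our knowledge, no convergence rate for OEI was known. The underlying moment bound goes back to Scarf (1958) in one dimension and to Bertsimas, Natarajan and Teo (2006) for expected maxima.

For Matérn kernels of smoothness $\nu$ in dimension $d$, Bull (2011) showed that the minimax regret after $N$ evaluations is of order $N^{-\nu/d}$, and proved rates for sequential Expected Improvement. Space-filling designs attain this worst-case rate, but they ignore the observed values. Iwazaki (2025) showed that sequential GP-UCB nearly attains it when a bound on $\|f\|$ is supplied.

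Less is known for adaptive batch acquisition functions. Desautels et al. (2014) remove a dependence on $k$ by means of an initial exploration phase. Lyu, Yuan and Tsang (2019) analyze a joint criterion that takes $\|f\|$ as an input, and obtain rates like those of the noisy problem. For exact evaluations, Takeno and Iwazaki (2026) bound the simple regret of batch Thompson sampling by $T^{-\min(\nu/d,1)}$ up to logarithms, where $T$ counts rounds. They note that their approach gives no speed-up in $k$, and ask whether simple regret bounds for parallel methods can be tightened.

Our proofs borrow three ideas. The nuclear norm bound (7) is an uncentered form of one direction of the representation of Ahipasaoglu, Li and Natarajan (2019). Comparing a determinant with Kolmogorov widths is due to DeVore, Petrova and Wojtaszczyk (2013); Reich, Urban and Vorloeper (2024) give a batch version for reduced bases. The log-determinant potential is that of Srinivas et al. (2010).

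## 2. Parallel speed-up of distributionally ambiguous optimization

We show that OEI, with no tuning parameter and no knowledge of $\|f\|$ or $T$:

- is nearly optimal for every kernel and every batch size;
- attains the optimal rate when the widths decay polynomially; and
- converges faster when few points are close to optimal.

All results in this section hold for the joint, exchange and greedy rules.

For a weight $w:\mathcal X\to[0,\infty)$, let $n_w(\varepsilon)$ be the least dimension of a subspace $U\subseteq\mathcal H$ such that
$$\operatorname{dist}(\phi(x),U)^2\le\varepsilon\,(\varepsilon+w(x))\quad\text{for all }x\in\mathcal X.$$
Write $n=n_0$. This is the inverse of the sequence of Kolmogorov widths of $\phi(\mathcal X)$. Clearly $n_w\le n$, and $n(\varepsilon)=0$ for $\varepsilon\ge1$.

Given $B>0$, put
$$\beta=1+\frac{B^2}{k},\qquad w_f=\frac{f-\inf f}{2\beta\sqrt k}.$$
The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

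**Theorem 1.** *Let $\varepsilon>0$, and suppose that*
$$T\ \ge\ C\Big[\log(2+1/\varepsilon)+\frac{B^2}{k}+\frac1k\sum_{j\ge0}n_w(2^j\varepsilon)\Big].\tag{3}$$
*Then OEI satisfies $r_T\le CB\sqrt\beta\,\varepsilon$ in each of the following cases.*

*(a) $f\in\mathcal H$, $\|f\|\le B$, and $w=w_f$ or $w=0$.*

*(b) $\mathcal X$ is finite, $f$ is drawn from the GP prior, $w=0$, and $B^2=2\log(2|\mathcal X|(T+1)/\delta)$ with $0<\delta<1$. In this case the bound holds with probability at least $1-\delta$.*

*Proof.* Given in Appendix B. ∎

Condition (3) can be compared directly with the best possible performance. Let $T^*(\varepsilon)\ge1$ be the least number of rounds in which some deterministic algorithm with batch size $k$ guarantees regret at most $\varepsilon$ for all $\|f\|\le1$. That algorithm may be designed for $\kappa$ and $\varepsilon$, and may report any point. By scaling, $T^*(\varepsilon)$ is also the number of rounds needed for regret $B\varepsilon$ on the ball of radius $B$.

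**Corollary 2.** *Let $\|f\|\le B\le\sqrt k$ and $0<\varepsilon\le1/2$. For every kernel, OEI has $r_T\le CB\varepsilon$ whenever*
$$T\ge C\sum_{j\ge0:\ 2^j\varepsilon\le1}T^*(2^j\varepsilon).$$
*In particular, $C\,T^*(\varepsilon)\log(1/\varepsilon)$ rounds suffice.*

*Proof.* We use the classical fooling argument (see Novak, 1988). Run an algorithm attaining $T^*(\varepsilon)$ on the zero function. Let $U$ be spanned by the features of the points that it evaluates or reports.

If $\phi(x)\notin U$, let $v$ be the normalized component of $\phi(x)$ orthogonal to $U$. The algorithm behaves identically on $f=-v$, and its regret there is at least $\operatorname{dist}(\phi(x),U)$. Hence
$$n(\varepsilon)\le kT^*(\varepsilon)+2\le2kT^*(\varepsilon).$$
This holds at every accuracy. Substitute it into (3), noting that the sum in the statement has at least $\log_2(1/\varepsilon)$ terms. ∎

For polynomial widths the logarithmic loss disappears, and very few rounds are needed.

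**Theorem 3.** *Suppose that $n(\varepsilon)\le(A/\varepsilon)^{1/\alpha}$ for all $\varepsilon>0$, where $A,\alpha>0$, and that $\|f\|\le B$. Then OEI satisfies*
$$r_T\le C_\alpha\,AB\sqrt\beta\,(kT)^{-\alpha}\qquad\text{for all }\ T\ge C_\alpha\big(\log\log(8k)+B^2/k\big).$$

*Proof.* Given in Appendix C. ∎

**Corollary 4.** *Let $\kappa$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$, and let $f\in\mathcal H$.*

*(a) Theorem 3 applies with $\alpha=\nu/d$.*

*(b) Suppose that $\nu>1$ and that $f(x)-f(x^*)\ge c|x-x^*|^2$ for some $x^*$, some $c>0$ and all $x$. Then*
$$r_T\le C_{f,\kappa}\sqrt k\,(kT)^{-2\nu/d}\qquad\text{for all }T\ge C_{f,\kappa}\log k.$$

*Proof.* Given in Appendix C. ∎

Part (a) matches the lower bound of Bull (2011, Theorem 1), which also covers sequential and randomized algorithms. Part (b) shows that OEI makes use of the observed values: on such objectives its exponent in $T$ doubles.

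The same bounds can be obtained for the best *observed* value. The proofs allow the greedy rule to begin each batch at a minimizer of $\mu_t$, and then $\hat x_T$ is evaluated in round $T+1$.

## 3. Analysis of tighter acquisition functions

We now show that the preceding guarantees are lost when the criterion is made more exact. A kernel of rank at most $k$ is a convenient benchmark, since one suitable batch then determines $f$ completely. By Theorem 1, OEI reaches regret $\varepsilon$ on the unit ball of such a kernel in $O(\log(2+1/\varepsilon))$ rounds, uniformly in $k$.

Both lower bounds below hold for every rule for choosing the reported point.

### 3.1 The exact Gaussian criterion

**Theorem 5.** *For all $k\ge2$ and $T\ge1$ there is a kernel on a finite set, with $\kappa(x,x)\le1$ and rank $R\le CT^3\log k$, with the following property. Under each of the joint, exchange and greedy rules, QEI has regret at least $1/3$ after $T$ rounds on some $f$ with $\|f\|=1$.*

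*Proof.* Given in Appendix D. ∎

Thus QEI can need order $(k/\log k)^{1/3}$ rounds on a kernel of rank at most $k$.

The run in the proof observes only zeros, so it is unchanged if all features are multiplied by $R^{-\alpha}$. The rescaled kernel satisfies $n(\varepsilon)\le\varepsilon^{-1/\alpha}$. Take the worst case over all kernels with this width bound and all $\|f\|\le1$. For $T\ge C_\alpha\log\log(8k)$, Theorems 3 and 5 give
$$\sup r_T^{\rm OEI}\le C_\alpha(kT)^{-\alpha},\qquad \sup r_T^{\rm QEI}\ge c_\alpha(T^3\log k)^{-\alpha}.$$

### 3.2 Moments of higher order

One might hope for a useful compromise between the two criteria. For $p>2$ and $\Lambda>0$, let $V_t^{p,\Lambda}$ be the supremum of (1) subject to (2) and
$$\mathbb E|\langle Z,v\rangle|^p\le\Lambda^p\|v\|^p\quad\text{for all }v.\tag{4}$$
When $\Lambda$ is at least the $L^p$ norm of a standard normal variable, this criterion lies between QEI and OEI. For $p=4$, condition (4) is a kurtosis constraint.

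**Theorem 6.** *For every $p>2$ there is $c>0$ such that the following holds for every $\Lambda>0$ and all sufficiently large $k$. There is a kernel of rank at most $k$, with $\kappa(x,x)\le1$, for which joint maximization of $V_t^{p,\Lambda}$ has regret at least $1/3$ after $\lfloor k^c/4\rfloor$ rounds on some $f$ with $\|f\|=1$.*

*Proof.* Given in Appendix E. ∎

A dimension count explains the threshold. Under (2), each of $k$ equally likely scenarios can lie $\sqrt k$ standard deviations from the mean, but only if the scenarios span order $k$ dimensions. Under (4) they can lie only about $k^{1/p}$ standard deviations away, and far fewer dimensions accommodate them. The criterion then gains little from exploring further directions.

## 4. Conclusions

Keeping two moments of the posterior gives a batch criterion that is nearly optimal for every kernel. Restoring the Gaussian, or bounding one higher moment, destroys this property. The relaxation therefore has a statistical justification in addition to its computational one.

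The results concern exact evaluations and a fixed kernel. The constants in the proofs are large and have not been optimized. Batches that are merely stationary points of $V_t$ are not covered. The kernels of Section 3 are high-dimensional and depend on $k$, so they do not show that QEI is slow for a given low-dimensional kernel.

## Appendix A. Effect of a Single Batch

We fix a round and omit its index where possible. Let $X=(x_1,\dots,x_k)$ be the selected batch. Let $x_0$ be the best point observed so far, so that $m(x_0)=0$ and $\psi(x_0)=0$.

Take $Z$ attaining $V(X)$, and put $m_i=m(x_i)$ and $\xi_i=m_i+\langle\psi(x_i),Z\rangle$. Let $J\in\{0,\dots,k\}$ be the least index maximizing $\xi_i$, and put $\pi_i=\mathbb P(J=i)$. Define
$$D_t=\big[\sqrt{\pi_i}\,\psi_t(x_i)\big]_{i=1}^k,\qquad a_t=\frac{\|D_t\|_*}{\sqrt k},\qquad \Delta_t=\frac{\mu_t-\inf\mu_t}{\sqrt k}.$$
Here $D_t:\mathbb R^k\to\mathcal H$ has the indicated columns, and $\|\cdot\|_*$ is the sum of the singular values.

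The first lemma contains everything that we need about OEI. Unless the batch has a large nuclear norm, evaluating it leaves little variance at every promising point of the domain.

**Lemma 7.** *Under each of the three rules,*
$$\sum_{i=0}^k\pi_i\Delta_t(x_i)\le2a_t,\tag{5}$$
$$\sigma_{t+1}(x)^2\le8a_t\big(2a_t+\Delta_t(x)\big)\quad\text{for all }x\in\mathcal X.\tag{6}$$

*Proof.* Write $N=\|D_t\|_*$ and $\bar m=\sum_{i=0}^k\pi_im_i$.

*(i) An upper bound on the value.* Put $z_i=\mathbb E[Z\mathbf 1_{J=i}]/\sqrt{\pi_i}$, with $z_i=0$ if $\pi_i=0$. Cauchy–Schwarz and (2) give $\sum_i\langle z_i,v\rangle^2\le\|v\|^2$. The matrix with columns $z_i$ therefore has operator norm at most one. By duality of the operator and nuclear norms,
$$V(X)=\bar m+\sum_{i=1}^k\langle\sqrt{\pi_i}\,\psi(x_i),z_i\rangle\le\bar m+N.\tag{7}$$
In particular, $G:=V(X)-\max_{0\le i\le k}m_i$ satisfies $0\le G\le N$.

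*(ii) A sub-batch with small marginal gains.* Put $g=2G/k$. We claim that some sublist $S$ of $X$ satisfies
$$V(S\cup\{x\})\le V(S)+g\quad\text{for all }x.\tag{8}$$

For the exchange rule, choose $l\in\{0,\dots,k\}$ maximizing $m_l$. Then
$$G=\sum_i\mathbb E[(\xi_i-\xi_l)\mathbf 1_{J=i}],$$
and all terms are nonnegative. Some $i\notin\{0,l\}$ contributes at most $G/(k-1)\le g$. Let $S$ be $X$ without its $i$th entry. Using index $l$ on the event $J=i$ shows that $V(S)\ge V(X)-g$. The exchange rule gives $V(S\cup\{x\})\le V(X)$, and (8) follows.

For the greedy rule, $V(\{x_1\})\ge\sup m$. This also holds if $x_1$ is chosen to minimize $\mu_t$. The other $k-1$ greedy increments thus sum to at most $G$. Take $S$ to be the list just before the smallest of them.

*(iii) A rare scenario.* Fix $x$, and let $\rho$ be the distance from $\psi(x)$ to $E=\operatorname{span}\psi(S)$. Since $S$ is part of the batch, $\sigma_{t+1}(x)\le\rho$. Let $u$ be the normalized component of $\psi(x)$ orthogonal to $E$, with $u=0$ if $\rho=0$.

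Let $Z_S$ be an $E$-valued vector attaining $V(S)$, and let $\chi$ be an independent Bernoulli variable with mean $\lambda\in(0,1)$. The vector
$$Z'=(1-\chi)Z_S+\frac{\chi-\lambda}{\sqrt{\lambda(1-\lambda)}}\,u$$
satisfies (2), because its two terms are centered, uncorrelated and lie in orthogonal subspaces. In (1), use the best of $0$ and the points of $S$ when $\chi=0$, and use $x$ when $\chi=1$. This gives
$$V(S\cup\{x\})\ge(1-\lambda)V(S)+\lambda m(x)+\sqrt{\lambda(1-\lambda)}\,\rho.$$
With $h=g+V(S)-m(x)$, inequality (8) now yields
$$\sqrt{\lambda(1-\lambda)}\,\rho\le(1-\lambda)g+\lambda h.$$
Letting $\lambda\to1$ shows that $h\ge0$. Optimizing over $\lambda$ shows that $\rho^2\le4gh$.

Finally, $g\le2N/k\le N$ and $V(S)\le V(X)$, so (7) gives
$$0\le h\le2N+\bar m-m(x).$$
Letting $m(x)$ approach $\sup m$ proves (5). Since $\bar m-m(x)\le\sqrt k\,\Delta_t(x)$, the bound $\rho^2\le4gh$ proves (6). ∎

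## Appendix B. Number of Rounds

Define the *resolution* $e_t$ as the least $e\ge0$ such that
$$\sigma_t(x)^2\le e\,(e+\Delta_t(x))\quad\text{for all }x.$$
Then $e_t\le\sup\sigma_t\le1$. We have $a_t\le\|D_t\|_F$, and (5) gives $\|D_t\|_F^2\le e_t(e_t+2a_t)$. Consequently
$$a_t\le\|D_t\|_F\le3e_t.\tag{9}$$
Put $q_t=a_t/e_t\in[0,3]$, with $q_t=0$ if $e_t=0$.

The proof of Theorem 1 rests on three lemmas. The first controls a change of the mean.

**Lemma 8.** *Suppose that $|g-\mu_t|\le b\sqrt k\,\sigma_t$ on $\mathcal X$, and put $\Delta_g=(g-\inf g)/\sqrt k$. Then*
$$\tfrac12\Delta_t-(1+b^2)e_t\ \le\ \Delta_g\ \le\ \tfrac32\Delta_t+(1+b^2)e_t.$$

*Proof.* Put $s=(1+b^2)e_t/2$. The arithmetic–geometric mean inequality gives $b\sigma_t\le s+\Delta_t/2$. Hence $(g-\inf\mu_t)/\sqrt k$ lies between $\Delta_t/2-s$ and $3\Delta_t/2+s$. Since $\inf\Delta_t=0$, its infimum lies in $[-s,s]$. Subtracting that infimum proves the claim. ∎

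Let $b_t=\|\mu_{t+1}-\mu_t\|/\sqrt k$. The increment $\mu_{t+1}-\mu_t$ is orthogonal to the range of $P_t$. Therefore
$$|\mu_{t+1}-\mu_t|\le b_t\sqrt k\,\sigma_t,\qquad k\sum_{t=1}^Tb_t^2=\|\mu_{T+1}\|^2-\|\mu_1\|^2.\tag{10}$$
Apply Lemma 8 to $g=\mu_{t+1}$ and substitute in (6). Using (9), we obtain
$$\sigma_{t+1}^2\le64(1+b_t^2)a_te_t+16a_t\Delta_{t+1}.$$
The number $e=28\sqrt{(1+b_t^2)a_te_t}$ satisfies $e^2\ge64(1+b_t^2)a_te_t$ and, by (9), $e\ge16a_t$. Hence
$$e_{t+1}\le28\,e_t\sqrt{(1+b_t^2)\,q_t}.\tag{11}$$

A round with small $q_t$ thus improves the resolution. The next lemma shows that each remaining round uses up order $k$ dimensions.

**Lemma 9.** *There are absolute constants $C_0$ and $\eta\in(0,1)$ with the following property. Let $\mathcal I=\{t_0,\dots,t_0+L-1\}$ with $L\ge1$, and suppose that $w\le\Delta_t+e_t$ for all $t\in\mathcal I$. If*
$$\sum_{t\in\mathcal I}b_t^2\le2L,\qquad e_{t_0}\le2^L\varepsilon,\qquad kL>C_0\sum_{j\ge0}n_w(2^j\varepsilon),$$
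*then $e_t\le\varepsilon/\eta$ for some $t$ with $t_0\le t\le t_0+L$.*

*Proof.* Suppose that $e_t>\varepsilon/\eta$ throughout this range.

*(i) Many rounds have high effective rank.* We have $\prod_{t\in\mathcal I}(1+b_t^2)\le3^L$ and $e_{t_0+L}/e_{t_0}\ge2^{-L}$. Multiplying the inequalities (11) gives
$$\prod_{t\in\mathcal I}q_t\ge(3\cdot56^2)^{-L}>10^{-4L}.$$
Put $q_*=10^{-9}$. Since $q_t\le3$, the set $\mathcal G=\{t\in\mathcal I:q_t\ge q_*\}$ has at least $L/2$ elements.

For $t\in\mathcal G$, the $k$ singular values of $\sqrt k\,D_t/e_t$ have mean $q_t$. By (9), their mean square is at most $9$. By the Paley–Zygmund inequality, at least $kq_*^2/36$ of them are at least $q_*/2$. Hence
$$\log\det\big(I+kD_t^*D_t/e_t^2\big)\ge c_0k,\qquad c_0:=\frac{q_*^2}{36}\log\Big(1+\frac{q_*^2}4\Big).\tag{12}$$

*(ii) A lower bound on a determinant.* Using the points and probabilities of round $t$, let $F_t$ have columns $\sqrt{k\pi_i}\,\phi(x_i)/e_t$ for $1\le i\le k$. Put
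$$\Gamma=\sum_{t\in\mathcal G}F_tF_t^*,\qquad M=k|\mathcal G|.$$
The partial sum $\Gamma_{<t}$ over earlier rounds has range inside that of $P_t$. Thus $(I+\Gamma_{<t})^{-1}\succeq I-P_t$. Adding $F_tF_t^*$ multiplies $\det(I+\Gamma_{<t})$ by
$$\det\big(I+F_t^*(I+\Gamma_{<t})^{-1}F_t\big)\ge\det\big(I+kD_t^*D_t/e_t^2\big).$$
By (12), $\log\det(I+\Gamma)\ge c_0M$.

*(iii) An upper bound on the determinant.* Let $\varepsilon_j=2^j\varepsilon$, and let $U_j$ attain $n_j=n_w(\varepsilon_j)$. By (5) and (9), $\sum_i\pi_iw(x_i)\le2a_t+e_t\le7e_t$. The trace of $F_tF_t^*$ on $U_j^\perp$ is therefore at most
$$k\,\varepsilon_j(\varepsilon_j+7e_t)/e_t^2\le8\cdot4^j\eta k.$$
It follows that the eigenvalues $\lambda_i$ of $\Gamma$, apart from the largest $n_j$, sum to at most $8\cdot4^j\eta M$. Hence
$$\sum_i\min(1,8^{-j}\lambda_i)\le n_j+8\cdot2^{-j}\eta M.$$

For all $\lambda\ge0$ we have $\log(1+\lambda)\le3\sum_{j\ge0}\min(1,8^{-j}\lambda)$. This is clear for $\lambda\le1$. For $8^l\le\lambda<8^{l+1}$, the left side is at most $(l+1)\log9$ and the right side is at least $3(l+1)$. Combining these bounds,
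$$c_0M\le\log\det(I+\Gamma)\le3\sum_jn_j+48\eta M.$$
Choose $\eta=c_0/96$. Then $kL\le2M\le(12/c_0)\sum_jn_j$, a contradiction for $C_0=12/c_0$. ∎

The last lemma converts resolution into regret.

**Lemma 10.** *Suppose that $|f-\mu_t|\le B\sigma_t$ for all $t\le T+1$. Then, for every such $t$,*
$$w_f\le\Delta_t+e_t\qquad\text{and}\qquad r_T\le9B\sqrt\beta\,e_t.$$

*Proof.* Apply Lemma 8 with $g=f$ and $b=B/\sqrt k$. Its upper bound gives the first claim. Its lower bound gives
$$\sigma_{T+1}^2\le\sigma_t^2\le e_t(3\beta e_t+2\Delta_f).$$
Since $\hat x_T$ minimizes $\mu_{T+1}$, we have $f(\hat x_T)-f(x)\le B\sigma_{T+1}(\hat x_T)+B\sigma_{T+1}(x)$ for every $x$. Let $f(x)\to\inf f$, and put $z=r_T/\sqrt k$. Then
$$z\le2b\sqrt{3\beta}\,e_t+b\sqrt{2e_tz}\le2b\sqrt{3\beta}\,e_t+b^2e_t+z/2.$$
As $b\le\sqrt\beta$, we get $z\le(4\sqrt3+2)b\sqrt\beta\,e_t\le9b\sqrt\beta\,e_t$. ∎

*Proof of Theorem 1.* In case (a), $\mu_t=P_tf$. Hence $|f-\mu_t|\le B\sigma_t$, and (10) gives $\sum_tb_t^2\le B^2/k$. By (3) and Lemma 10, the hypotheses of Lemma 9 hold with $t_0=1$ and $L=T$. Thus $e_t\le\varepsilon/\eta$ for some $t\le T+1$, and Lemma 10 gives the result.

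In case (b), ties are understood to be broken by a measurable function of the data. Given the past, $f(x)-\mu_t(x)$ is centered Gaussian with variance $\sigma_t(x)^2$. A union bound gives $|f-\mu_t|\le B\sigma_t$ for all $t\le T+1$, except with probability $|\mathcal X|(T+1)\exp(-B^2/2)=\delta/2$.

Now reveal the evaluations one at a time. Each evaluation with positive conditional variance increases the squared norm of the interpolant by the square of a conditionally standard normal variable. The others leave it unchanged. By (10), $k\sum_tb_t^2$ is stochastically dominated by $\chi^2_{kT}$. Thus $\sum_tb_t^2\le2T$ except with probability $\exp(-kT/7)$, which is at most $\delta/2$ when $kT\ge4B^2$. On the intersection of the two events, Lemmas 9 and 10 apply as before. ∎

## Appendix C. Polynomial Widths

*Proof of Theorem 3.* We first show that the resolution rapidly approaches $\varepsilon_*=Ak^{-\alpha}$. Put $u_t=\max(0,\log(e_t/\varepsilon_*))$. Since $n(\varepsilon)=0$ for $\varepsilon>A$, we have $e_1\le A$ and $u_1\le\alpha\log k$.

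Suppose that $u_t>0$. Put $\varepsilon'=\varepsilon_*\exp(u_t/2)$, so that $n(\varepsilon')\le k\exp(-u_t/(2\alpha))$. If $U$ attains $n(\varepsilon')$, every $\psi_t(x)$ lies within $\varepsilon'$ of $(I-P_t)U$. Split $D_t$ into its projection on this subspace and the remainder. By (9),
$$\|D_t\|_*\le3e_t\sqrt{n(\varepsilon')}+\sqrt k\,\varepsilon'.$$
Consequently $q_t\le4\exp(-2\gamma u_t)$, where $\gamma=\min(1/(8\alpha),1/4)$. This also holds when $u_t=0$. By (11),
$$u_{t+1}\le(1-\gamma)u_t+\log56+b_t^2/2.$$

Let $t_0=\lfloor T/2\rfloor+1$ and $L=\lceil T/2\rceil$. Since $T\ge C_\alpha\log\log(8k)$ and $\sum_tb_t^2\le B^2/k$, iteration gives
$$u_{t_0}\le1+\gamma^{-1}\log56+B^2/(2k).$$
Choose $\varepsilon=K_\alpha A(kT)^{-\alpha}$, with $K_\alpha\ge1$ so large that
$$C_0\sum_{j\ge0}n(2^j\varepsilon)\le\frac{C_0K_\alpha^{-1/\alpha}\,kT}{1-2^{-1/\alpha}}<kL.$$
For sufficiently large $C_\alpha$, the assumption on $T$ also gives $e_{t_0}/\varepsilon\le\exp(u_{t_0})T^\alpha\le2^L$ and $\sum_tb_t^2\le2L$. Apply Lemma 9 with $w=0$, followed by Lemma 10. ∎

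*Proof of Corollary 4.* Constants in this proof may depend on $\kappa$, and in (b) on $f$.

The space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}([0,1]^d)$ with an equivalent norm (Wendland, 2005). We use the following consequence of Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). If $Q\subseteq[0,1]^d$ is a cube of side $h$, and $g$ is orthogonal in $L^2(Q)$ to all polynomials of degree less than $\nu+d/2$, then $\sup_Q|g|\le Ch^\nu\|g\|$.

The representers of these moment functionals span a subspace $U_Q$ of bounded dimension. By duality, $\operatorname{dist}(\phi(x),U_Q)\le Ch^\nu$ for $x\in Q$. A uniform partition into cubes gives $n(\varepsilon)\le C\varepsilon^{-d/\nu}$, which proves (a).

For (b), take $B=\|f\|$ and $\varepsilon<1$, and put $\lambda=\varepsilon/\sqrt k$. Since $\beta\le1+B^2$,
$$\varepsilon(\varepsilon+w_f(x))\ge\lambda(\lambda+|x-x^*|^2)/C.$$
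Split the domain into dyadic shells around $x^*$ of radii $2^{-l}$, ending with a central ball whose radius $2^{-l}$ is of order $\sqrt\lambda$. On piece $l$, the right side is at least $\lambda4^{-l}/C$.

It therefore suffices to cover piece $l$ by dyadic cubes whose side is a small multiple of $(\lambda4^{-l})^{1/(2\nu)}$. The number of cubes needed is at most
$$C\big(1+\lambda^{-d/(2\nu)}2^{-ld(1-1/\nu)}\big).$$
There are $O(\log(2/\lambda))$ pieces and $\nu>1$, so
$$n_{w_f}(\varepsilon)\le C(\varepsilon/\sqrt k)^{-d/(2\nu)}.$$
This is trivially true for $\varepsilon\ge1$ as well. Condition (3) now holds with $\varepsilon=C\sqrt k\,(kT)^{-2\nu/d}$ whenever $T\ge C\log k$. ∎

## Appendix D. Failure of QEI

Both lower bounds use a linear kernel on a subset of a Euclidean unit ball, with initial point $0$. We run the algorithm on the zero function.

Suppose that afterwards some unit vector $v$ in the span of $\mathcal X$ is orthogonal to all evaluated points. The runs on $f=\pm\langle v,\cdot\rangle$ are then the same, and the two regrets add up to
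$$\sup_{\mathcal X}\langle v,x\rangle-\inf_{\mathcal X}\langle v,x\rangle.$$
It suffices to find such a $v$ for which this oscillation is at least $2/3$.

We also use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3): if centered Gaussian vectors satisfy $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\xi'_i-\xi'_j)^2$ for all $i,j$, then $\mathbb E\max\xi_i\le\mathbb E\max\xi'_i$.

*Proof of Theorem 5.* Put $\rho=1/(6T)$ and $r=\lceil4\rho^{-2}\log k\rceil$. There are $k$ unit vectors in $\mathbb R^r$ whose pairwise inner products have absolute value at most $\rho$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the probability of failure by $k(k-1)\exp(-r\rho^2/2)<1$.

Place $T+1$ copies of this configuration in orthogonal subspaces, and call them blocks. Scale block $j$ by $s_j$, where $s_j^2=(1-3\rho)^{j-1}$. Let $\mathcal X$ consist of these blocks and $0$. The rank is at most $(T+1)r\le CT^3\log k$.

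We show by induction that the batch of round $t$ is exactly block $t$. At the start of that round all means are zero, earlier blocks have zero variance, and the other blocks retain their prior law.

Consider a list of at most $k$ points with an entry that lies outside block $t$ or repeats another entry. Let $\xi$ be the Gaussian variable of this entry. For a repeated entry take $\xi=0$ instead, which leaves QEI unchanged. In either case $\xi$ is independent of block $t$, and
$$s^2:=\mathbb E\xi^2\le(1-3\rho)s_t^2.$$

Some point of block $t$ is missing from the list; let $\xi'$ be its variable. Let $\zeta$ be the variable of any other entry, or the constant $0$. If $\zeta$ belongs to block $t$, then
$$\mathbb E(\xi-\zeta)^2=s^2+s_t^2<2(1-\rho)s_t^2\le\mathbb E(\xi'-\zeta)^2.$$
Otherwise,
$$\mathbb E(\xi-\zeta)^2\le(1+2\rho)s^2+\mathbb E\zeta^2<s_t^2+\mathbb E\zeta^2=\mathbb E(\xi'-\zeta)^2.$$

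These strict inequalities survive the addition to $\xi$ of independent Gaussian noise with small positive variance. That addition strictly increases the expected maximum. By Sudakov–Fernique, replacing $\xi$ with $\xi'$ therefore strictly increases QEI. So each of the three rules selects the $k$ distinct points of block $t$.

After $T$ rounds, block $T+1$ is untouched. Take $v$ along one of its points. The oscillation is at least $s_{T+1}\ge2^{-1/2}>2/3$. ∎

## Appendix E. Failure of Higher-Moment Relaxations

Fix $p>2$ and $\Lambda>0$. Put $L=\lfloor k^c\rfloor$, where $c\le1/6$ will be chosen small in terms of $p$. Throughout, $k$ is sufficiently large. We first construct many scenarios in few dimensions.

**Lemma 11.** *There are $c_1,c_2>0$, depending only on $p$, such that the following holds for $c\le c_1$ and $\theta=k^{-c_2}$. Let $E$ be a Euclidean space with $\dim E\ge k/(4L)$, and let $a$ be an integer with $k/(4L)\le a\le k$. Then there are unit vectors $u_1,\dots,u_a\in E$, with average $\bar u$, such that $\|\bar u\|\le\theta$ and the vector*
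$$Y=a^{1/p}(u_I-\bar u),\qquad I\text{ uniform on }\{1,\dots,a\},$$
*satisfies $\|\langle Y,v\rangle\|_{L^2}\le\theta$ and $\|\langle Y,v\rangle\|_{L^p}\le1+\theta$ for all $\|v\|\le1$.*

*Proof.* Take $a$ vectors from $4L$ independent uniformly random orthonormal bases of $E$. Then $\sum_i\langle u_i,v\rangle^2\le4L$.

An inner product between two distinct vectors exceeds $k^{-1/3}$ in absolute value with probability at most $2\exp(-k^{-2/3}\dim E/2)$. Since $\dim E\ge k^{5/6}/4$, we can fix a choice for which this happens for no pair.

Let $l=\lfloor k^{1/6}\rfloor$. By Gershgorin's theorem, the largest $l$ of the numbers $\langle u_i,v\rangle^2$ sum to at most $1+k^{-1/6}$. Each remaining one is thus at most $2/l$. Therefore
$$\mathbb E|\langle a^{1/p}u_I,v\rangle|^p=\sum_i|\langle u_i,v\rangle|^p\le1+k^{-1/6}+4L(2/l)^{(p-2)/2},$$
$$\mathbb E\langle a^{1/p}u_I,v\rangle^2\le4La^{2/p-1}\le(4L)^2k^{2/p-1}.$$
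The last quantity also bounds $\|a^{1/p}\bar u\|^2$. Since $p>2$, all error terms are bounded by a fixed negative power of $k$ once $c_1$ is small. The triangle inequality completes the proof. ∎

*Proof of Theorem 6.* Take orthogonal spaces $H_1,\dots,H_L$ of dimension $r=\lfloor k/L\rfloor\ge k/(2L)$. Block $j$ is the closed ball of radius $s_j$ in $H_j$, where $s_j^p=1-j/(2L)$. Let $\mathcal X$ be the union of the blocks.

At any time, let $H_j'$ be the subspace of $H_j$ orthogonal to all evaluated points. Call block $j$ *fresh* if $\dim H_j'\ge r/2$.

**Claim.** If $j$ is the first fresh block at the start of a round, an optimal batch has at most $r/2$ points in blocks after $j$.

Suppose that an optimal batch $X$, of value $V$, violates the claim. We will improve it by moving all its points in blocks $j,\dots,L$ into block $j$. Let $a>r/2$ be the number of these points. Their posterior standard deviations satisfy
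$$\sum_i\sigma_i^p\le as_j^p-\frac r{4L}\le as_j^p\Big(1-\frac1{8L^2}\Big).$$
Thus $(\sum_i\sigma_i^p)^{1/p}\le(1-\delta)s_ja^{1/p}$, where $\delta=1/(8pL^2)$.

*(i) The value of $X$.* Let $Z$ attain $V$, and let $Z_0$ be its projection on $H_1\oplus\dots\oplus H_{j-1}$. Let $M_0$ be the maximum of $0$ and the variables $\langle\psi(x),Z\rangle$ of the batch points in those earlier blocks. It depends only on $Z_0$.

Let $W$ be the union of two events: the overall maximum exceeds $M_0$, or an independent coin of probability $\lambda$ comes up heads. The number $\lambda$ is fixed in step (ii). Put
$$\omega=\mathbb P(W)\ge\lambda,\qquad Q=\Lambda\omega^{1-1/p}s_ja^{1/p}.$$
By (4) and Hölder's inequality, a point that attains the maximum with probability $\pi_i$ contributes at most $\Lambda\sigma_i\pi_i^{1-1/p}$ to $V$. Break ties in favor of $M_0$, and apply Hölder's inequality again to the sum over points. This gives $V\le\Lambda k^{1/p}$ and
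$$V\le\mathbb E[M_0\mathbf 1_{W^c}]+\lambda V+(1-\delta)Q.\tag{13}$$

*(ii) A competing distribution.* Apply Lemma 11 in $H_j'$, with $Y$ independent of $(Z,\mathbf 1_W)$, and set
$$Z'=Z_0+\Lambda\omega^{-1/p}\mathbf 1_W\,Y.$$
The two terms are centered, uncorrelated and lie in orthogonal subspaces. The second has variance at most $\Lambda^2\theta^2\le1$ in every unit direction. Hence $Z'$ satisfies (2).

To check (4), fix a unit vector $v$. Let $\zeta_0$ and $\zeta_1$ be the inner products of the two terms with $v$. By orthogonality of the subspaces and $p>2$,
$$\mathbb E|\zeta_0|^p+\mathbb E|\zeta_1|^p\le\Lambda^p(1+\theta)^p.$$
Independence of $Y$, and Hölder's inequality on $W$, give
$$\mathbb E|\zeta_0|^{p-1}|\zeta_1|\le\Lambda^p\,\mathbb E|\langle Y,v\rangle|\le\Lambda^p\theta,$$
$$\mathbb E|\zeta_0||\zeta_1|^{p-1}\le\Lambda^p\,\mathbb E|\langle Y,v\rangle|^{p-1}\le C_p\Lambda^p\theta^{1/(p-1)}.$$
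The last step interpolates between $L^1$ and $L^p$. Now use
$$|x+y|^p\le|x|^p+|y|^p+C_p\big(|x|^{p-1}|y|+|x||y|^{p-1}\big).$$
It follows that $\|\langle Z',v\rangle\|_{L^p}\le\Lambda(1+C_p'\theta^{1/(p-1)})$, where $C_p'$ does not depend on $W$. Fix $\lambda=C_p'\theta^{1/(p-1)}$, which is less than $1$ for large $k$. Then $Z'/(1+\lambda)$ satisfies both (2) and (4).

*(iii) A competing batch.* Replace the $a$ points by $s_ju_1,\dots,s_ju_a$. Under $Z'$, use $M_0$ on $W^c$ and the point $s_ju_I$ on $W$. Since $X$ is optimal and $\mathbb E\langle u_I,u_I-\bar u\rangle=1-\|\bar u\|^2$,
$$(1+\lambda)V\ge\mathbb E[M_0\mathbf 1_{W^c}]+(1-\theta^2)Q.$$
Together with (13), this gives $(\delta-\theta^2)Q\le2\lambda\Lambda k^{1/p}$. Using $\omega\ge\lambda$, $s_j^p\ge1/2$ and $a\ge k/(4L)$, we obtain
$$\frac1{8pL^2}\le\theta^2+2(8L\lambda)^{1/p}.$$
Both $\theta$ and $\lambda$ decay as powers of $k$ with exponents independent of $c$. For sufficiently small $c$, the last inequality fails for all large $k$. This proves the claim.

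It remains to count rounds. During $T$ rounds that each start with a fresh block, at most $T$ blocks serve as the first fresh block. Any other block that ceases to be fresh must receive more than $r/2$ points while it lies after the first fresh block. By the claim, there are at most $T$ such blocks.

By induction, a fresh block remains as long as $2T<L$, and in particular for $T=\lfloor k^c/4\rfloor$. A unit vector $v\in H_j'$ in that block has oscillation $2s_j>2/3$. The reduction at the start of Appendix D completes the proof. ∎
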